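# Learning from Explorative Users Is as Easy as Learning from Their Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a recommender system whose user is still learning her own utility. In each round the system offers two items from an arbitrary catalog in $\mathbb R^d$. The user picks one and keeps its reward to herself. We show that if she is explorative, in that she adds a confidence bonus to a least-squares or Bayesian estimate, then a polynomial-time algorithm achieves regret $O(d\sqrt T\log T)$. This equals the classical guarantee of LinUCB with *observed* rewards and is optimal up to the logarithm. The catalogs may be adversarial, and the result extends to kernels. The best earlier bound was at least $d^2\sqrt T$ and required a fixed, dense catalog.

We also determine the cost of knowing less about the user. The minimax regret is $\tilde\Theta((BdT)^{2/3})$ if her errors are only known to lie within $B$ confidence widths. It is $\tilde\Theta(\sqrt{dLT})$ if she is only known to have regret at most $L\ge d$. At the parameters of a LinUCB user, the three rates are $dT^{1/2}$, $dT^{2/3}$ and $dT^{3/4}$.

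## 1 Introduction

People who use a recommender system find out what they like by consuming what it offers. The system sees their choices but seldom their satisfaction. Its feedback therefore comes from an unfinished estimate, which its own recommendations keep changing.

Yao et al. (2021) asked how much harder this is than learning from rewards. They considered $K$ unrelated arms and an explorative user who accepts or rejects each recommendation by comparing confidence intervals. They found that best arm identification becomes more expensive.

To handle large catalogs, Yao et al. (2022) moved to linear utilities and let the user choose between two items. For a fixed, dense, full-dimensional catalog, and a user whose errors are at most $B$ confidence widths, they obtained regret $\tilde O(Bd^2\sqrt T)$. With observed rewards the optimal rate is $\tilde\Theta(d\sqrt T)$, with no condition on the catalog. They suggested that the worse dependence on $d$ is inherent in the feedback.

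We show that for explorative users there is no gap. Our algorithm matches the regret bound of LinUCB up to a constant factor, even when an adversary chooses a new catalog in every round. It rests on two ideas.

First, the system does not estimate the true utility. It tracks the user's *current estimate*, for which her choices are noiseless. This estimate moves by an unseen amount in every round. However, the direction of each move is public, and the total cost of following it is only $O(d\log T)$.

Second, any ranking of any catalog contains a chain of $O(d\log T)$ items that certifies its top item. If the user would much prefer something else in the catalog, then she disagrees with a link of the chain. The system can thus audit the whole catalog by occasionally offering a random link.

We then ask whether the system needs to know how the user learns. We find the minimax regret, up to logarithms in all parameters, for users described only by their accuracy and for users described only by their own regret. Both rates are polynomially worse than $\sqrt T$. So is the rate for a least-squares user who does not explore. Table 1 summarizes the results.

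**Table 1.** Minimax regret on arbitrary catalogs. A LinUCB user fits each of the last three rows, with $B=\tilde O(\sqrt d)$ and $L=\tilde O(d\sqrt T)$.

| What the system knows | Minimax regret | At LinUCB's parameters |
|---|---|---|
| The realized rewards (classical) | $\tilde\Theta(d\sqrt T)$ | $dT^{1/2}$ |
| The user is explorative, with radius $\tilde O(\sqrt d)$ | $\tilde\Theta(d\sqrt T)$ | $dT^{1/2}$ |
| The user is $B$-accurate | $\tilde\Theta((BdT)^{2/3})$ | $dT^{2/3}$ |
| The user has regret at most $L\ge d$ | $\tilde\Theta(\sqrt{dLT})$ | $dT^{3/4}$ |

**Related Work.** The closest direction is learning from a learning user. We use the protocol and the regret of Yao et al. (2022) and drop their conditions on the catalog. Cheng et al. (2024) obtain tight bounds in a related model with a fixed convex action set and a strongly concave utility. There, choices pass through a smooth link function and the user's error decays on a preset schedule. A link function reveals the size of a utility difference, whereas our feedback reveals only a sign. Guo et al. (2022) and Abdel Sadek et al. (2026) infer preferences by watching a learner who selects her own actions.

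A second direction is optimization from the choices of a user with fixed preferences. Kane et al. (2017) showed that a few sorted points imply many other comparisons, and Cohen-Addad et al. (2025) turned this into conic certificates of optimality. Our chain is such a certificate and borrows the telescoping step of Kane et al. We replace their pigeonhole argument by a determinant argument, which is efficient and bounds the coefficients in $\ell_2$. In contextual recommendation (Gollapudi et al., 2021), the user reveals her favorite item in the entire catalog. Sakaue (2026) solves that problem with a variant of the second-order perceptron (Cesa-Bianchi et al., 2005). Our update belongs to the same family, with a Kalman-style inflation of the covariance as in Moroshko and Crammer (2014). What is new is the logarithmic bound for a target that is itself learning.

Our algorithm for accurate users also draws on sleeping experts (Freund et al., 1997) and on the use of tournaments for imprecise comparisons (Ajtai et al., 2016). The factor $\sqrt d$ by which it amplifies errors parallels the one in misspecified linear bandits (Lattimore et al., 2020).

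## 2 Modeling a Learning User's Choices

Items belong to a subset $\mathcal X$ of the unit ball of $\mathbb R^d$. Item $a$ has utility $\mu(a)=\langle\theta_*,a\rangle$, where $\|\theta_*\|\le1$. Each round $t\le T$ proceeds as follows.

1. An adversary, who may know $\theta_*$ and the entire past, reveals a finite nonempty catalog $A_t\subseteq\mathcal X$.
2. The system offers two items $x_t,y_t\in A_t$, which may coincide.
3. The user consumes $a_t\in\{x_t,y_t\}$ and privately observes $r_t=\mu(a_t)+\eta_t$. The noise $\eta_t$ is centered and 1-sub-Gaussian given everything before it.
4. The system observes $a_t$.

The system is charged for both items that it offers:
$$R_T=\sum_{t=1}^T\Big(2\max_{a\in A_t}\mu(a)-\mu(x_t)-\mu(y_t)\Big).$$

Write $\|a\|_M^2=a^\top Ma$, and let
$$V_t=I+\sum_{s<t}a_sa_s^\top,\qquad \|a\|_t=\|a\|_{V_t^{-1}},\qquad \theta_t=V_t^{-1}\sum_{s<t}r_sa_s .$$
The system knows $V_t$ but not the ridge estimate $\theta_t$. Fix $\delta\in(0,1)$ and put $\rho_t^2=1+\log\det V_t+2\log(1/\delta)$. A standard bound (Abbasi-Yadkori et al., 2011), rederived in Appendix A, says that with probability at least $1-\delta$,
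$$\|\theta_t-\theta_*\|_{V_t}\le\rho_t\quad\text{for all }t.\tag{1}$$
We measure the size of the problem by
$$\gamma_T=\sup_{b_1,\dots,b_T\in\mathcal X}\log\det\Big(I+\sum_ib_ib_i^\top\Big),\qquad D=\big\lceil\gamma_T+2\log(2T/\delta)\big\rceil+1 .$$
Any upper bound may replace $\gamma_T$, for example $d\log(1+T/d)$.

**The decision rule.** The user evaluates items by the index
$$I_t(a)=\langle\theta_t,a\rangle+\alpha\,w_t(a),\qquad w_t(a)=\beta_t\|a\|_t .\tag{2}$$
The schedule $\beta_t\in[\rho_t,\bar\beta]$ can be computed by the system. The taste for exploration $\alpha\in[0,1]$ is private. She picks the item with the larger index, apart from arbitrary lapses of total size
$$\sum_t\big(\max\{I_t(x_t),I_t(y_t)\}-I_t(a_t)\big)\le L .\tag{3}$$
She is *explorative* if $\alpha\beta_t\ge\rho_t$ for all $t$, and *myopic* if $\alpha=0$. A user who runs LinUCB on the offered pairs is explorative with $\bar\beta=O(\sqrt D)$ and $L=0$.

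**Users known only by a guarantee.** We also consider two classes that assume no learning rule.

- A user is *$B$-accurate* if, whenever she picks $y$ over $x$, we have $\mu(x)-\mu(y)\le B(\|x\|_t+\|y\|_t)$.
- A user is *$L$-regret* if (3) holds with $\mu$ in place of $I_t$.

The first class corresponds to the model of Yao et al. (2022) with prior matrix $I$. Their $(c,\gamma)$-rational users are $\tilde O(cT^\gamma)$-accurate whenever their estimation bound holds. Conversely, their decision rule produces every $B$-accurate choice if its bonus coefficients are set to $\pm B$ as play unfolds. In all cases the system knows $T$ and the relevant bound $B$ or $L$.

**Why two items are offered.** The accept/reject interface of Yao et al. (2021) cannot work on changing catalogs of this size.

**Proposition 1.** *Suppose the system offers one item $a$, and the user rejects it exactly when another $b\in A_t$ has $\langle\theta_t,b\rangle-w_t(b)\ge\langle\theta_t,a\rangle+w_t(a)$. For every system there is an instance on which, with probability at least $3/4-\delta$, at least $\min\{T-d\lceil64\bar\beta^2\rceil,\lfloor e^{d/16}/4\rfloor\}$ offers are suboptimal by $1/2$ or more.*

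## 3 Learning from Explorative Users' Choices

The index (2) is linear in a feature vector that the system can compute:
$$I_t(a)=\langle\vartheta_t,\phi_t(a)\rangle,\qquad \vartheta_t=(\theta_t,\alpha),\qquad \phi_t(a)=(a,w_t(a)).$$
The system keeps a guess $\hat\vartheta$ of $\vartheta_t$ and ranks the catalog by it. Algorithm 1 thins the ranking to a chain. Algorithm 2, which we call **Ch**ain **A**nd **T**rack (CHAT), usually offers the top of the chain and sometimes tests a link. We write $\oplus$ for a block diagonal sum.

> **Algorithm 1: Chain**
>
> **Input:** an ordered list of items, features $\phi$, and $\lambda>0$.
>
> **Initialization:** $c_0$ is the first item, $m=0$, $G=\lambda I$.
>
> For each later item $a$ in order, let $z=\phi(a)-\phi(c_m)$. If $z^\top G^{-1}z>1$, increase $m$ by one and set $c_m=a$, $z_m=z$, $G\leftarrow G+zz^\top$.
>
> **Output:** $c_0,\dots,c_m$ and the links $z_1,\dots,z_m$.

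> **Algorithm 2: CHAT**
>
> **Initialization:** $\hat\vartheta=0$, $\Sigma=I_{d+1}$, $\lambda=20D/T$, $q=\sqrt{D(D+L)/T}$.
>
> In round $t$:
>
> 1. *Warm-up.* If some $a\in A_t$ has $w_t(a)>1$, offer $(a,a)$ and go to step 5.
> 2. Sort $A_t$ by decreasing $\langle\hat\vartheta,\phi_t(a)\rangle$ and run Algorithm 1.
> 3. If $m\ge1$, then with probability $q$ make a *probe*: draw $i$ uniformly from $\{1,\dots,m\}$ and offer two independent uniform draws from $\{c_{i-1},c_i\}$. If there is no probe, offer $(c_0,c_0)$.
> 4. If the offered items differ, call the round a *comparison* and let $g_t=z_i$. If the user also picks $c_i$, call the round a *surprise* and update, in this order,
> $$\Sigma\leftarrow(\Sigma^{-1}+g_tg_t^\top)^{-1},\qquad \hat\vartheta\leftarrow\hat\vartheta+\big(5-\langle\hat\vartheta,g_t\rangle\big)\Sigma g_t .$$
> 5. Set $\Sigma\leftarrow\Sigma+\big((V_t^{-1}-V_{t+1}^{-1})\oplus0\big)$.

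We assume $q\le1$ throughout, since otherwise our bounds follow from $R_T\le4T$.

Step 5 adds to the system's uncertainty exactly what the user has just removed from hers. The probes that repeat an item also matter. They give the user experience with both ends of the links on which she is tested.

**Theorem 2.** *For every explorative user and every adversary, with probability at least $1-6\delta$, CHAT satisfies*
$$R_T=O\Big(\big(\bar\beta+\sqrt{D+L}\big)\sqrt{DT}\Big).$$
*Round $t$ takes $O(|A_t|(d^2+\log|A_t|))$ arithmetic operations. For a LinUCB user and $\delta=1/T$, the regret is $O(d\sqrt T\log T)$.*

The constants are absolute, and the algorithm can be expressed through inner products. The proof therefore applies in a Hilbert space, with determinants taken on the span of the items that appear. For kernel utilities and $\bar\beta=O(\sqrt D)$, $L=0$, it gives $O((\gamma_T+\log(T/\delta))\sqrt T)$. This is the usual rate of GP-UCB with observed rewards (Chowdhury and Gopalan, 2017).

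The result does not depend on the user running ridge regression. The same algorithm serves Bayesian users.

**Theorem 3.** *Let $\theta_*$ have any distribution on the unit ball. Suppose the user replaces $\theta_t$ in (2) by her posterior mean. She conditions on the public history, the current catalog, her rewards and arbitrary side information. Assume that $\alpha\beta_t\ge2\rho_t$, that $L=0$, and that she breaks ties using only what she knows. Then CHAT with $\delta=1/T$ has $\mathbb E R_T=O((\bar\beta+\sqrt D)\sqrt{DT})$, where the expectation includes $\theta_*$.*

Here the system knows neither the prior nor the side information. This covers a version of the population setting proposed by Yao et al. (2021). A new user may arrive in each round, with her context encoded in $A_t$, and take her estimates from a service that pools rewards across platforms.

The next two subsections give the three lemmas behind these theorems. All proofs are in the appendix.

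### 3.1 Upper Bound for the Gap of the Top Item

The first lemma says that the links of the chain account for every item in the list. Write $u_+=\max\{u,0\}$ and $u_-=(-u)_+$.

**Lemma 4.** *Run Algorithm 1 on any ordered list. Let $\vartheta$ be any vector, let $u_i=\langle\vartheta,z_i\rangle$, and let $\mathrm{gap}=\max_a\langle\vartheta,\phi(a)-\phi(c_0)\rangle$.*

*(a) We have $\mathrm{gap}\le2\sum_{i=1}^m(u_i)_++\sqrt\lambda\|\vartheta\|$.*

*(b) If every sum of consecutive $u_i$ is at most $\kappa$, where $\kappa\ge0$, then $\mathrm{gap}\le(1+\sqrt m)\kappa+\sqrt\lambda\|\vartheta\|$.*

*(c) For $j\le m$ we have $2^j\le\det\big(I+\frac4\lambda\sum_{i=0}^j\phi(c_i)\phi(c_i)^\top\big)$. In CHAT, $m<2D$.*

Thus a probe exposes, in expectation, an $\Omega(1/D)$ fraction of what the top item loses under the user's index.

### 3.2 Upper Bound for Surprises

It remains to bound the total disagreement that probes can expose. Let $\mathcal S$ be the set of surprises. For $t\in\mathcal S$ let $\sigma_t=g_t^\top\Sigma g_t$, evaluated before the update, and put $S=\sum_{t\in\mathcal S}\log(1+\sigma_t)$.

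Step 5 keeps enlarging $\Sigma$, so the usual elliptical potential lemma does not bound $S$. We use instead the fact that step 5 leaves the sum of the system's and the user's uncertainty unchanged.

**Lemma 5.** *For any user, $S=O(D)$ both in expectation and with probability at least $1-2\delta$.*

**Lemma 6.** *For any user, the following hold.*

*(a) If $\vartheta$ is fixed and $u_t=\langle\vartheta,g_t\rangle$, then $\sum_{t\in\mathcal S}(10u_t-u_t^2)\le25S+\|\vartheta\|^2$.*

*(b) If $u_t=\langle\vartheta_t,g_t\rangle$, then $\sum_{t\in\mathcal S}(10u_t-u_t^2)\le26S+2D$ with probability at least $1-\delta$.*

Part (a) is the familiar second-order perceptron inequality. Part (b) is the central step. It says that the user's moving estimate is as easy to follow as a fixed vector.

Together, the lemmas show that probes expose only $O(D+L)$ disagreement. The top items therefore lose $O(D(D+L)/q)$ in index, while the probes cost $O(qT)$. The user's optimism then converts index into utility.

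### 3.3 Upper Bounds without a Learning Rule

When only a guarantee about the user is known, there is no estimate to track.

**Theorem 7.** *The following hold against every adversary.*

*(a) If $B\ge1$ and $T\ge B^2d^2$, there is an algorithm with $\mathbb ER_T=\tilde O((BdT)^{2/3})$ for every $B$-accurate user.*

*(b) CHAT with $\beta_t\equiv0$ and $\delta=1/T$ has $\mathbb ER_T=\tilde O(\sqrt{d(d+L)T})$ for every $L$-regret user.*

The algorithm for (a) first lets the user consume items until her errors are small. It then ranks the catalog by a vote in which hypotheses abstain on close pairs. Lemma 4(b) shows that her remaining errors are amplified by only $\tilde O(\sqrt d)$. This algorithm takes time exponential in $d$.

### 3.4 The Lower Bounds

Our last theorem shows that every rate in Table 1 is tight, and that Theorem 2 needs the user to explore.

**Theorem 8.** *In each case below, every system has an instance with the stated expected regret.*

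*(a) Explorative users, $T\ge d^2$: $\Omega(d\sqrt T)$, even if rewards are observed.*

*(b) $B$-accurate users, $B\ge1$, $T\ge B^2d^2$: $\Omega\big((BdT/\log(2T))^{2/3}\big)$.*

*(c) $L$-regret users, $d\ge2$, $1\le L\le T/d$: $\Omega(\sqrt{dLT})$.*

*(d) The myopic user without lapses, $d=1$, $T$ large: $\Omega(T^{2/3})$.*

*In (a), (b) and (c) the catalog is fixed.*

*Proof Sketch.* Part (a) is inherited from linear bandits. The other parts share one obstacle. When the user passes over a group of items, the system cannot tell whether the group is far worse than her choice, or nearly as good with a better item inside. Investigating is expensive in the first case, and not investigating is expensive in the second.

For (b) we hide a Gaussian direction in an exponentially large group. The user answers according to its projection on the directions she has consumed heavily. She remains $B$-accurate, and yet finding an improvement of size $\Delta$ takes about $B^2d^2/\Delta^2$ rounds. Appendix D has the details. ∎

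An explorative user removes this obstacle. If her optimistic index ranks a whole group below her choice, the system has no need to investigate that group.

## 4 Discussions and Future Work

A system that sees only an explorative user's pairwise choices can attain the optimal rate of a system that sees her rewards. The rate becomes polynomially worse if she does not explore, or if the system knows only how accurate she is or how little regret she has. Three questions remain open.

**Unknown bonuses.** Theorems 2 and 3 assume that the user's bonus is known up to the multiplier $\alpha$. In Theorem 2, other deviations are charged as lapses. We do not know the optimal rate when the multiplier changes arbitrarily between rounds.

**Accurate users.** We have no polynomial-time algorithm that attains the rate of Theorem 7(a). That theorem also concerns worst-case catalogs, and it does not supersede the bound of Yao et al. (2022) for accurate users on dense catalogs.

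**Accept/reject feedback on a fixed catalog.** Proposition 1 lets the user learn before the large catalog appears. On a fixed catalog the system could try to follow her shrinking set of acceptable items from the first round. Whether this yields regret polynomial in $d$ is unknown.

## Appendix A. Omitted Proofs from Sections 3.1 and 3.2

### A.1 Standard facts

Let $\mathbb E_t$ condition on everything before the system's random draw in round $t$, including $\theta_*$ and $A_t$. Put $h_t=\|a_t\|_t^2\le1$.

**(F1)** We have $\sum_t\log(1+h_t)=\log\det V_{T+1}\le\gamma_T$. Hence $\sum_th_t\le2\gamma_T$.

**(F2)** For adapted $X_t\in[0,1]$, each of the inequalities
$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+\log\tfrac1\delta,\qquad \sum_t\mathbb E_tX_t\le2\sum_tX_t+2\log\tfrac1\delta$$
holds with probability at least $1-\delta$. This follows from Markov's inequality, since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

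**(F3)** Let $\Sigma'=(\Sigma^{-1}+gg^\top)^{-1}$ and $\hat\vartheta'=\hat\vartheta+(y-\langle\hat\vartheta,g\rangle)\Sigma'g$. Expanding the square gives, for every $\vartheta$,
$$\|\vartheta-\hat\vartheta'\|^2_{\Sigma'^{-1}}-\|\vartheta-\hat\vartheta\|^2_{\Sigma^{-1}}=(y-\langle\vartheta,g\rangle)^2-\frac{(y-\langle\hat\vartheta,g\rangle)^2}{1+g^\top\Sigma g}.$$

**(F4)** Suppose $\nu_t\in\mathbb R$ and $v_t\ge1$ are determined before $\eta_t$. With probability at least $1-\delta$, for all $n$,
$$\sum_{t\le n}\Big(\eta_t^2-\frac{(\eta_t-\nu_t)^2}{v_t}\Big)\le\sum_{t\le n}\log v_t+2\log\tfrac1\delta .$$
This is the method of mixtures. The variable $v_t^{-1/2}\exp\big(\frac12\eta_t^2-\frac{(\eta_t-\nu_t)^2}{2v_t}\big)$ is the average of $e^{s\eta_t-s^2/2}$ over $s\sim N(\nu_t,v_t-1)$. Its conditional mean is therefore at most one, and Ville's inequality applies to the running product.

Now let $\Psi_t=\|\theta_t-\theta_*\|^2_{V_t}$ and $\zeta_t=(r_t-\langle\theta_t,a_t\rangle)/\sqrt{1+h_t}$. The ridge update is $\theta_{t+1}=\theta_t+(r_t-\langle\theta_t,a_t\rangle)V_{t+1}^{-1}a_t$, so (F3) gives
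$$\Psi_{t+1}-\Psi_t=\eta_t^2-\zeta_t^2=\eta_t^2-\frac{(\eta_t-\langle\theta_t-\theta_*,a_t\rangle)^2}{1+h_t}.\tag{4}$$
Since $\Psi_1\le1$, (F4) yields (1).

Finally, a probe of CHAT is a comparison with probability $1/2$, and it repeats each end of its link with probability $1/4$. So any function $f\ge0$ that is determined before the draw satisfies
$$\mathbb E_t\big[\mathbb 1\{\text{comparison}\}\,(f(x_t)+f(y_t))\big]\le2\,\mathbb E_tf(a_t).\tag{5}$$

### A.2 Proof of Lemma 4

Fix an item $a$. Let $c_j$ be the last chain item at or before $a$ in the list. Put $z=\phi(a)-\phi(c_j)$, $G=\lambda I+\sum_{i\le j}z_iz_i^\top$, $y=G^{-1}z$ and $b_i=\langle z_i,y\rangle$. Either $a=c_j$ or the algorithm skipped $a$. In both cases
$$\lambda\|y\|^2+\sum_{i\le j}b_i^2=z^\top G^{-1}z\le1 .$$
Also $z=Gy=\lambda y+\sum_{i\le j}b_iz_i$. Adding $\phi(c_j)-\phi(c_0)=\sum_{i\le j}z_i$ gives
$$\phi(a)-\phi(c_0)=\sum_{i\le j}p_iz_i+\lambda y,\qquad p_i=1+b_i\in[0,2],\qquad\|\lambda y\|\le\sqrt\lambda .$$
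This proves (a).

For (b), set $p_0=0$. For $s\ge0$, the set $\{i\le j:p_i>s\}$ is a union of maximal intervals, and one starts at $i$ exactly when $p_{i-1}\le s<p_i$. Therefore
$$\sum_{i\le j}p_iu_i=\int_0^\infty\sum_{i:\,p_i>s}u_i\,ds\le\kappa\sum_{i\le j}(p_i-p_{i-1})_+\le\kappa\Big(1+\sum_{i\le j}|b_i|\Big)\le\kappa(1+\sqrt m).$$

For (c), each link at least doubles $\det G$, and $\sum_{i\le j}z_iz_i^\top\preceq4\sum_{i=0}^j\phi(c_i)\phi(c_i)^\top$. This gives the inequality.

In CHAT we have $D\ge3$ and $T\ge D^2\ge2D+1$, so $4/\lambda=T/(5D)\le\lfloor T/(2D+1)\rfloor$. Suppose $m\ge2D$ and take $j=2D$. The matrix in (c) is then dominated by $I$ plus at most $T$ terms $\phi_t(c)\phi_t(c)^\top$, where each $\phi_t(c)$ has last coordinate in $[0,1]$. By Fischer's inequality its determinant is at most $e^{\gamma_T}(1+T)\le e^D<2^{2D}$, a contradiction. ∎

### A.3 Proof of Lemma 5

Let $W_t=V_t^{-1}\oplus T^{-1}$, and follow the matrix $P=\Sigma+W_t$. It is unchanged when step 5 is executed and $t$ advances. It decreases at a surprise. Initially $P\preceq2I$, so $\Sigma\preceq2I$ always. Since $\|g_t\|^2\le5$, we get $\sigma_t\le10$, and hence $\log(1+\sigma_t)\le3\sigma_t/(1+\sigma_t)$.

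Consider a surprise, put $\omega_t=g_t^\top W_tg_t$, and drop the subscripts. The new matrix is $P'=P-\Sigma gg^\top\Sigma/(1+\sigma)$. Cauchy–Schwarz gives $g^\top\Sigma P^{-1}\Sigma g\ge\sigma^2/(\sigma+\omega)\ge\sigma-\omega$. Thus
$$\log\frac{\det P}{\det P'}=-\log\Big(1-\frac{g^\top\Sigma P^{-1}\Sigma g}{1+\sigma}\Big)\ge\frac{\sigma}{1+\sigma}-\omega .\tag{6}$$

Let $N=W_{T+1}^{-1}+\sum_{t\in\mathcal S}g_tg_t^\top$. Step 5 only decreases $\Sigma^{-1}$, so the final $\Sigma$ satisfies $\Sigma^{-1}\preceq I+\sum_{\mathcal S}g_tg_t^\top\preceq N$. Also $W_{T+1}^{-1}\preceq N$. Hence the final $P$ is at least $2N^{-1}$. The left sides of (6) therefore sum to at most
$$\log\det N\le\log\det W_{T+1}^{-1}+\sum_{\mathcal S}g_t^\top W_{T+1}g_t\le D+\sum_{\mathcal S}\omega_t .$$
It follows that $S\le3D+6\sum_{\mathcal S}\omega_t$.

Let $X_t=\frac12\mathbb 1\{\text{comparison}\}(\|x_t\|_t^2+\|y_t\|_t^2)\in[0,1]$. At a surprise, $\omega_t\le4X_t+1/T$. By (5), $\mathbb E_tX_t\le\mathbb E_th_t$, so (F1) gives $\mathbb E\sum_tX_t\le2\gamma_T$. Applying (F2) to $X_t$ and to $h_t$ gives $\sum_tX_t\le8\gamma_T+5\log(1/\delta)$ with probability at least $1-2\delta$. ∎

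### A.4 Proof of Lemma 6

Let $\Phi=\|\vartheta-\hat\vartheta\|^2_{\Sigma^{-1}}$, where in part (b) $\vartheta$ is the current $\vartheta_t$. The chain is sorted, so $\langle\hat\vartheta,g_t\rangle\le0$ before a surprise. By (F3) with $y=5$, a surprise changes $\Phi$ by at most
$$(5-u_t)^2-\frac{25}{1+\sigma_t}\le-(10u_t-u_t^2)+25\log(1+\sigma_t).\tag{7}$$
For fixed $\vartheta$, step 5 cannot increase $\Phi$. Summing (7) proves (a).

For (b), we execute step 5 together with the move from $\vartheta_t$ to $\vartheta_{t+1}$. Let $p=(V_t^{-1}a_t/\sqrt{1+h_t},\,0)$. By the Sherman–Morrison formula, step 5 adds $pp^\top$ to $\Sigma$, and $\vartheta_{t+1}=\vartheta_t+\zeta_tp$.

Just before step 5, put $e=\vartheta_t-\hat\vartheta$, $s_t=p^\top\Sigma^{-1}p$ and $k_t=p^\top\Sigma^{-1}e$. These are all determined before $\eta_t$. A second use of the formula shows that $\Phi$ changes by
$$\|e+\zeta_tp\|^2_{(\Sigma+pp^\top)^{-1}}-\|e\|^2_{\Sigma^{-1}}=2k_t\zeta_t+s_t\zeta_t^2-\frac{(k_t+s_t\zeta_t)^2}{1+s_t}=\zeta_t^2-\frac{(\zeta_t-k_t)^2}{1+s_t}.$$
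When we add (4), the terms $\zeta_t^2$ cancel. So $\Phi+\Psi$ changes by exactly
$$\eta_t^2-\frac{(\eta_t-\nu_t)^2}{(1+h_t)(1+s_t)},\qquad \nu_t=\langle\theta_t-\theta_*,a_t\rangle+k_t\sqrt{1+h_t}.$$
By (F4) and (F1), with probability at least $1-\delta$ these changes sum to at most $\gamma_T+\sum_t\log(1+s_t)+2\log(1/\delta)$.

Step 5 multiplies $\det\Sigma$ by $1+s_t$, and a surprise divides it by $1+\sigma_t$. The final $\Sigma$ satisfies $\Sigma\preceq(2I-V_{T+1}^{-1})\oplus1\preceq V_{T+1}\oplus1$. Hence $\sum_t\log(1+s_t)\le S+\gamma_T$.

The quantity $\Phi+\Psi$ is at most $2$ initially and is nonnegative at the end. Combining these bounds with (7) gives
$$\sum_{\mathcal S}(10u_t-u_t^2)\le2+26S+2\gamma_T+2\log(1/\delta)\le26S+2D .\qquad∎$$

## Appendix B. Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

Assume (1) and the conclusions of Lemmas 5 and 6(b). We use (F2) twice more below, so the total failure probability is at most $6\delta$.

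Outside warm-up rounds, every $a\in A_t$ has $w_t(a)\le1$ and $|\langle\theta_t,a\rangle|\le1+\rho_t\|a\|_t\le2$. So the link values $u_{t,i}=\langle\vartheta_t,z_i\rangle$ of round $t$ lie in $[-5,5]$. On this interval $10u-u^2\ge5u_+-15u_-$.

A surprise with $u_t<0$ is a lapse of size $(u_t)_-$. A comparison with $u_t>0$ that is not a surprise is a lapse of size $u_t$. Therefore
$$\sum_{\text{comparisons}}(u_t)_+\le\tfrac15(26S+2D)+3L=O(D+L).$$
By Lemma 4(c), each link is compared with probability at least $q/(4D)$. Applying (F2) to $\mathbb 1\{\text{comparison}\}\min\{(u_t)_+/5,1\}$ gives
$$\sum_t\sum_i(u_{t,i})_+=O\big(D(D+L)/q\big).$$

Outside warm-up rounds let $\mathrm{gap}_t=\max_{a\in A_t}I_t(a)-I_t(c_0)$. Since $\|\vartheta_t\|\le2+\sqrt D$, Lemma 4(a) yields
$$\sum_t\mathrm{gap}_t=O\big(D(D+L)/q+T\sqrt{\lambda D}\big)=O\big(\sqrt{D(D+L)T}\big).\tag{8}$$

The user is explorative, so (1) gives $\mu(a)\le I_t(a)\le\mu(a)+2w_t(a)$ for all $a$. There are three kinds of rounds.

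1. A warm-up round costs at most $4\le4w_t(a_t)$.
2. A probe costs at most $4$. By (F2) there are at most $2qT+\log(1/\delta)$ probes.
3. Any other round has $a_t=c_0$ and costs at most $2\,\mathrm{gap}_t+4w_t(a_t)$.

By (F1), $\sum_tw_t(a_t)\le\bar\beta\sqrt{2\gamma_TT}$. Adding (8) proves the regret bound. The running time follows by maintaining all inverses under rank-one updates. ∎

### B.2 Proof of Theorem 3

Let $\mathcal G_t$ be the user's information in round $t$, and let $\bar\theta_t=\mathbb E[\theta_*\mid\mathcal G_t]$. The ridge estimate $\theta_t$ is $\mathcal G_t$-measurable. In a comparison put $u_t^*=\langle(\theta_*,\alpha),g_t\rangle$ and $u_t=\langle(\bar\theta_t,\alpha),g_t\rangle$.

The system's draw is independent of $\theta_*$ given $\mathcal G_t$. The choice is a function of $\mathcal G_t$ and the draw. Given these two, $u_t$ is the conditional mean of $u_t^*$. Lemmas 5 and 6(a) therefore give
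$$\mathbb E\sum_{\mathcal S}(10u_t-u_t^2)\le O(D)+\mathbb E\sum_{\mathcal S}(u_t^*-u_t)^2 .$$
The conditional mean minimizes squared error. Using this and then (5),
$$\mathbb E\sum_{\mathcal S}(u_t^*-u_t)^2\le\mathbb E\sum_{\mathcal S}\langle\theta_*-\theta_t,x_t-y_t\rangle^2\le4\,\mathbb E\sum_t\langle\theta_*-\theta_t,a_t\rangle^2\le8(1+\gamma_T).$$
The last step holds because the mean of (4) over $\eta_t$ is at most $\log(1+h_t)-\frac12\langle\theta_*-\theta_t,a_t\rangle^2$.

There are no lapses and $|u_t|\le3$, so $\mathbb E\sum_{\text{comparisons}}(u_t)_+=O(D)$. As in B.1, Lemma 4 gives $\mathbb E\sum_t\mathrm{gap}_t=O(D\sqrt T)$.

It remains to check optimism. Applying (1) at level $\delta e^{-x/2}$ shows that $\mathbb P(\Psi_t>\rho_t^2+x)\le\delta e^{-x/2}$ for $x\ge0$. Since $\rho_t\ge1$, this gives $\mathbb E(\sqrt{\Psi_t}-\rho_t)_+\le\delta$.

By Jensen's inequality, $\|\bar\theta_t-\theta_t\|_{V_t}\le\mathbb E[\sqrt{\Psi_t}\mid\mathcal G_t]$. So $\varepsilon_t=(\|\bar\theta_t-\theta_*\|_{V_t}-2\rho_t)_+$ has mean at most $2\delta=2/T$. Moreover
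$$\mu(a)-\varepsilon_t\le I_t(a)\le\mu(a)+2w_t(a)+\varepsilon_t .$$
The count of rounds in B.1 now applies, with an additional expected cost of $O(1)$. ∎

## Appendix C. Proof of Theorem 7

**Part (b).** With $\beta_t\equiv0$ there are no warm-up rounds. Repeat the derivation of (8) with the fixed vector $\vartheta=(\theta_*,0)$, using Lemma 6(a). Then $\mathrm{gap}_t$ is the true suboptimality of $c_0$. Adding the cost of the probes and of the failure event gives $\mathbb ER_T=O(\sqrt{D(D+L)T})$.

**Part (a).** Set $\epsilon=(B^2\sqrt d/T)^{1/3}$ and $q=d/\sqrt T$, both at most one. Let $\Theta$ be an $\epsilon/2$-net of the unit ball with $|\Theta|\le(5/\epsilon)^d$. Each $\theta\in\Theta$ starts with weight one. Say that $\theta$ *votes for $x$ against $y$* if $\langle\theta,x-y\rangle>3\epsilon$. Each round proceeds as follows.

1. If some $a\in A_t$ has $B\|a\|_t>\epsilon$, offer $(a,a)$ and end the round.
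2. Form a tournament on $A_t$. Direct each edge $x\to y$ so that at least as much weight votes for $x$ as for $y$.
3. List the items by repeatedly removing one of maximum out-degree in the remaining tournament. Such a vertex reaches every other remaining vertex in at most two steps (Landau, 1953).
4. Run Algorithm 1 on this list with $\phi(a)=a$ and $\lambda=\epsilon^2$.
5. For each dyadic integer interval $(i,j]\subseteq(0,m]$, take a path of length at most two from $c_i$ to $c_j$. Let $\mathcal E$ be the set of edges on these paths, so $|\mathcal E|\le4m$.
6. If $m\ge1$, then with probability $q$ offer a uniform edge $x\to y$ of $\mathcal E$. If the user picks $y$, double the weights voting for $y$ and set those voting for $x$ to zero. If no edge is offered, offer $(c_0,c_0)$.

By (F1), step 1 ends at most $2\gamma_TB^2/\epsilon^2$ rounds. In the other rounds, the user chooses correctly whenever two utilities differ by more than $2\epsilon$. Lemma 4(c) gives $2^m\le(1+4(m+1)/(d\epsilon^2))^d$, so $m\le\bar m=O(d\log(2/\epsilon))$.

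Let $\theta^\circ\in\Theta$ be within $\epsilon/2$ of $\theta_*$. If $\theta^\circ$ votes for $x$ against $y$, then $\mu(x)-\mu(y)>2\epsilon$ and the user picks $x$. So the weight of $\theta^\circ$ never falls.

Call an edge $x\to y$ *bad* if $\mu(y)-\mu(x)>4\epsilon$. When a bad edge is offered, $\theta^\circ$ votes for $y$ and its weight doubles. The total weight never rises, so at most $\log_2|\Theta|$ offers are bad edges. Hence the expected number of rounds in which $\mathcal E$ contains a bad edge is at most $(4\bar m/q)\log_2|\Theta|=\tilde O(d^2/q)$.

Suppose $\mathcal E$ has no bad edge. Then $\mu(c_j)-\mu(c_i)\le8\epsilon$ for every dyadic $(i,j]$. Every integer interval in $(0,m]$ splits into at most $2\log_2(2\bar m)$ dyadic ones. Lemma 4(b) with $\kappa=16\epsilon\log_2(2\bar m)$ shows that $c_0$ is suboptimal by $\tilde O(\sqrt d\,\epsilon)$.

Altogether,
$$\mathbb ER_T=\tilde O\big(B^2d/\epsilon^2+\sqrt d\,\epsilon T+qT+d^2/q\big)=\tilde O\big((BdT)^{2/3}+d\sqrt T\big).$$
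The first term dominates because $B\ge1$ and $T\ge d^2$. ∎

## Appendix D. Proofs of Theorem 8 and Proposition 1

When we compare two instances, we run the system on both with the same random bits.

### D.1 Explorative users

Theorem 24.1 of Lattimore and Szepesvári (2020) concerns linear bandits with actions $[-1,1]^d$ and standard Gaussian noise. It states that every policy has expected regret at least $e^{-2}d\sqrt T/8$ for some parameter in $\{\pm T^{-1/2}\}^d$.

Restrict the actions to the vertices, divide them by $\sqrt d$, and multiply the parameters by $\sqrt d$. All norms are then at most one. The system and the user together form a bandit policy, and its regret is at most $R_T$. ∎

### D.2 Accurate users

Let $k=d-1$ and $\ell=2\log(40T)$.

**Small dimension.** If $k<16\ell$, it suffices to prove a bound of $\Omega((BT)^{2/3})$. Take the catalog $\{0,e_1\}$, and let $\Delta=(B^2/T)^{1/3}$ and $n=\lceil\Delta T/2\rceil$. Then $n\le B^2/\Delta^2$. Consider $\theta_*=-e_1$ and $\theta_*=\Delta e_1$.

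The user picks $0$ whenever it is offered and $B$-accuracy permits. In both instances this is permitted as long as she has consumed $e_1$ fewer than $n$ times. So the two plays agree through the $n$-th round in which $e_1$ is offered. If that round occurs, the first instance has regret at least $n$. If not, the second has regret at least $\Delta T=(BT)^{2/3}$.

**The instances for $k\ge16\ell$.** Let
$$\Delta=\frac14\Big(\frac{B^2k^2}{\ell T}\Big)^{1/3}\le\frac14,\qquad M=\frac{B^2k}{\ell\Delta^2}\ge2,\qquad n=\Big\lceil\frac{Mk}{1000}\Big\rceil\ge0.064\,\Delta T .$$
The catalog consists of $0$ and the items $a_x=(1,x)/\sqrt2$ for $x\in\{\pm k^{-1/2}\}^k$. Draw $\xi\sim N(0,I/k)$. The *expensive* instance has $\theta_*=(-1/2,\Delta\xi)$, and the *cheap* instance has $\theta_*=(-\Delta/2,\Delta\xi)$.

**The script.** Let $C_t$ be the sum of $xx^\top$ over the items $a_x$ consumed before round $t$. Maintain a subspace $U$, initially zero. Before each round, while some unit vector $e\perp U$ has $e^\top C_te>M$, add one such $e$ to $U$ by a fixed rule. Let $\Pi_t$ be the projection onto the resulting $U$, and let $\Pi_t^\perp=I-\Pi_t$.

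The script picks $0$ if it is offered. Otherwise it picks the item $a_x$ with the larger $\langle\Pi_t\xi,x\rangle$, breaking ties by position.

In each instance, the user follows the script until it would violate $B$-accuracy. From then on she picks the better item. She is therefore always $B$-accurate. We analyze the purely scripted play up to $\tau$, the $n$-th round in which a nonzero item is offered, with $\tau=T$ if there is no such round.

**A good event.** Each vector added to $U$ is determined by the system's bits and by the coordinates of $\xi$ along the earlier vectors. By induction, these coordinates are independent $N(0,1/k)$ variables. Given them and the bits, $\Pi_t^\perp\xi\sim N(0,\Pi_t^\perp/k)$.

For $t\le\tau$ we have $M\dim U\le\operatorname{tr}C_t\le n-1$, so $\dim U\le k/1000$. Consider three events.

1. We have $\|\Pi_\tau\xi\|\le1/4$. By Markov's inequality this fails with probability at most $0.016$.
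2. Every $a_x$ offered in a round $t$ satisfies $|\langle\Pi_t^\perp\xi,x\rangle|\le\sqrt{\ell/k}\,\|\Pi_t^\perp x\|$. This fails with probability at most $4Te^{-\ell/2}=0.1$.
3. We have $\|\xi\|\le2$ and $\max_x\langle\xi,x\rangle=\|\xi\|_1/\sqrt k\ge0.6$. Since $k\ge118$, Chebyshev's inequality bounds the failure probability by $0.082$.

All three hold with probability at least $0.8$. Assume that they do.

**The script is permitted through round $\tau$.** Every offered $a_x$ has $\langle\xi,x\rangle\le1/4+1/4$. So $\mu(a_x)\le0$ in both instances, and picking $0$ is correct.

For the other choices, let $f=(0,\Pi_t^\perp x)$. By the construction of $U$, $\|f\|^2_{V_t}\le(1+M/2)\|f\|^2\le M\|f\|^2$. Hence
$$\|f\|^2/\sqrt2=\langle f,a_x\rangle\le\sqrt M\,\|f\|\,\|a_x\|_t ,$$
that is, $\|\Pi_t^\perp x\|\le\sqrt{2M}\|a_x\|_t$. The part of $\mu(a_x)$ that the script ignores therefore has size
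$$\frac{\Delta}{\sqrt2}\,|\langle\Pi_t^\perp\xi,x\rangle|\le\Delta\sqrt{M\ell/k}\,\|a_x\|_t=B\|a_x\|_t .$$
So every scripted choice is $B$-accurate, and both instances follow the scripted play through round $\tau$.

**The regret.** If $n$ rounds offer a nonzero item, each of them costs at least $1/4$ in the expensive instance. Otherwise $\tau=T$. In the cheap instance all offered items then have utility at most $0$, while the best item has utility at least $0.1\Delta/\sqrt2$.

On the good event, the two regrets therefore sum to at least $\min\{n/4,\Delta T/8\}=\Omega(\Delta T)$. Averaging gives a vector $\xi$ with $\|\xi\|\le2$ for which one of the two instances has expected regret $\Omega((BkT)^{2/3}\ell^{-1/3})$. Both instances have $\|\theta_*\|\le1$ for such $\xi$. ∎

### D.3 Users with bounded regret

Let $\Delta=\frac13\sqrt{dL/T}$ and $n=\lfloor\sqrt{LT/d}\rfloor$, so $1\le n\le T/2$. The catalog consists of $0$ and the items $b_i=(e_i+e_d)/\sqrt2$ for $i<d$. The script picks $0$ if it is offered, and otherwise the first item.

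Under $\theta_*=-e_d$ the script loses no utility. Let $N_i$ be the number of rounds that offer $b_i$ in this instance. If $\mathbb EN_i\ge n/2$ for all $i$, the expected regret is at least $(d-1)n/(2\sqrt2)=\Omega(\sqrt{dLT})$.

Otherwise, fix $i$ with $\mathbb P(N_i\le n)\ge1/2$ and take $\theta_*=2\Delta e_i-\Delta e_d$. The user follows the script until the $(n+1)$-st round that offers $b_i$, and chooses correctly from that round on. Her own regret is at most $\sqrt2\Delta n\le L$.

On the event $N_i\le n$ the two plays agree. The system's regret is then at least $\sqrt2\Delta(T-n)=\Omega(\sqrt{dLT})$. ∎

### D.4 The myopic user

Let $n=\lceil T^{2/3}\rceil$. The catalog is $\{1\}$ for $n$ rounds and $\{0,1\}$ afterwards. The noise is standard Gaussian. Consider $\theta_*=-1$ and $\theta_*=n^{-1/2}$, with the same noise.

Let $Z_j$ be the sum of the first $j$ noise terms of item $1$. With constant probability $Z_n<-4\sqrt n$. Given this, Kolmogorov's inequality shows that $Z_j<-2\sqrt n$ for all $n\le j\le2n$ with probability at least $3/4$.

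On this event, in both instances, the user's estimate is negative while she has consumed item $1$ between $n$ and $2n$ times. So the plays agree through the $n$-th round after round $n$ in which item $1$ is offered. If that round occurs, the first instance has regret at least $n$. If not, the second has regret at least $(T-2n)/\sqrt n$. Both are $\Omega(T^{2/3})$. ∎

### D.5 Proof of Proposition 1

Hoeffding's inequality for random sign vectors gives a set $A$ of $\lfloor e^{d/16}\rfloor$ unit vectors with pairwise inner products at most $1/2$. Draw $\theta_*$ uniformly from $A$.

First present each singleton catalog $\{e_i\}$ for $\lceil64\bar\beta^2\rceil$ rounds. These offers are always accepted and tell the system nothing. Afterwards $w_t(a)<1/8$ for every item.

Use the catalog $A$ from then on. Under (1), every $a\ne\theta_*$ has upper confidence bound below $3/4$, while $\theta_*$ has lower confidence bound above $3/4$. So every $a\ne\theta_*$ is rejected.

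The first $\lfloor|A|/4\rfloor$ offers that the system would make under constant rejection are independent of $\theta_*$. They all miss $\theta_*$ with probability at least $3/4$, and each miss is suboptimal by at least $1/2$. Averaging over $\theta_*$ completes the proof. ∎
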